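\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\setlist[enumerate]{label=\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\per}{\ell_\infty(T)}
\newcommand{\Scm}[1]{\mathrm{S}_c^-[#1]}
\newcommand{\Scp}[1]{\mathrm{S}_c^+[#1]}
\newcommand{\PM}{\mathrm{PM}(T)}
\newcommand{\SPM}{\mathrm{SPM}(T)}
\newcommand{\PMP}{\mathrm{PMP}(T)}
\newcommand{\SPMP}{\mathrm{SPMP}(T)}
\newcommand{\CC}{\mathrm{CC}(T)}
\newcommand{\SCC}{\mathrm{SCC}(T)}
\newcommand{\opt}{\mathrm{(S)}}
\newcommand{\Conv}[1]{\mathcal{S}_{#1}}
\newcommand{\eps}{\varepsilon}

\title{On Discrete-Time Periodic Monotonicity Preservation:\\ A Proof by Two Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

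\begin{document}
\maketitle

\begin{abstract}
For every period $T\ge 4$, Grussler has characterized the real kernels whose cyclic convolution maps non-constant single-peaked periodic signals to (strictly) single-peaked ones. An elementary and self-contained proof of this theorem is given, which covers its three equivalent conditions in both the strict and the non-strict form. The increment of the output is written as the difference of two log-concave moving averages over complementary windows. Whenever these averages cross, the direction of the crossing can be read off from two samples of the input, and this allows at most two crossings per period. The strict form then follows from the non-strict one by perturbing the kernel.
\end{abstract}

\section{Introduction}
Many oscillations in feedback systems rise once and fall once in each period. Such signals are called \emph{periodically monotone}. A monotone static non-linearity keeps this shape, so a search for such oscillations in a Lur'e system leads to the question of which linear time-invariant systems keep it as well. In discrete time, the answer is the main theorem of Grussler \cite[Theorem~3]{G}: for $T\ge4$, convolution with a $T$-periodic kernel $g$ preserves periodic monotonicity if and only if the forward difference $\Delta g$ is periodically monotone and
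\[
(\Delta g(t))^2\ge \Delta g(t-1)\Delta g(t+1)\quad\text{for all }t,
\]
or, equivalently, $(\Delta g,g)$ is a positively oriented convex contour. The theorem also has a strict form. It has since been applied to relay feedback by Tong, Grussler and Chong \cite{TGC}. The continuous-time problem was treated earlier by Ruscheweyh and Salinas \cite{RS}. For aperiodic signals, the link between log-concavity and the preservation of unimodality is due to Ibragimov \cite{I} and, on the integers, to Keilson and Gerber \cite{KG} (see also \cite{K,GS}).

The only proof of the discrete-time theorem that we know of is the one in \cite{G}. It starts from a characterization of convex contours by their minors. Sufficiency is then shown in the strict case through a determinant expansion and a homotopy. The non-strict case is reached by smoothing, and the smoothing kernel is justified by a second characterization theorem together with the theory of compound systems.

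The present work gives a proof that needs none of these steps for sufficiency. Firstly, the condition on $\Delta g$ says that its positive and negative parts are log-concave, so the output increment is a multiple of the difference of two log-concave moving averages. At a level where the averages cross, the input passes that level exactly once in each of the two windows. On each window we are thus in the classical situation of a single sign change. Secondly, this argument treats the non-strict case directly, with no approximation of the kernel. Lastly, the strict condition is open, which lets us deduce the strict case from the non-strict one.

Our contribution is this sufficiency proof. For necessity we keep the two-point test inputs and the determinant identity of \cite{G}. The four auxiliary lemmas are known facts. They are credited where they are stated and are all proved here, so no step depends on a cited result. We make no claim about continuous time and have not compared our argument with the text of \cite{RS}.

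Sections~\ref{sec:prelim} and~\ref{sec:var} fix the notation and definitions. Section~\ref{sec:avg} contains the crossing argument, Section~\ref{sec:main} the theorem, and Section~\ref{sec:ex} two examples. After the conclusion in Section~\ref{sec:conc}, the appendix supplies the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
An integer $T\ge4$ is fixed throughout, and $(k:l):=\{t\in\Z: k\le t\le l\}$. We denote by $\per$ the $T$-dimensional space of all $x:\Z\to\R$ with $x(t+T)=x(t)$, where $T$ need not be the least period. We put $\Delta x(t):=x(t+1)-x(t)$, which sums to zero over a period. An \emph{arc} is a set of consecutive residues modulo $T$. In a statement with bracketed strict variants, either all brackets are read or none.

\subsection{Convolution Operators}
A kernel $g\in\per$ acts on $u\in\per$ by
\[
[\Conv{g}u](t):=(g*u)(t):=\sum_{\tau=0}^{T-1}g(t-\tau)u(\tau).
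\]
A linear time-invariant system with summable impulse response acts on $\per$ in this way, with $g$ the periodic summation of that response. The increment of the output is
\begin{equation}\label{eq:incr}
\Delta(g*u)(t)=\sum_{s=0}^{T-1}h(s)u(t+s),\qquad h(s):=(\Delta g)(-s).
\end{equation}

\section{Cyclic Variation \& Convex Contours}\label{sec:var}
This section recalls the notions from \cite{G} that enter the theorem.

\subsection{Periodic Monotonicity}
\begin{defn}[Cyclic Variation]
Place one period of $x\in\per$ on a circle. Then $\Scm{x}$ is the number of sign changes around the circle once the zeros are discarded, and $\Scp{x}$ is the largest number of sign changes that results from giving each zero a sign.
\end{defn}
We say that $x$ \emph{alternates} at $t_1<t_2<t_3<t_4<t_1+T$ if the four numbers $(-1)^ix(t_i)$ are all positive or all negative. It \emph{alternates weakly} if they are all nonnegative or all nonpositive. Thus $\Scm{x}\le2$ means that $x$ has no alternation, and $\Scp{x}\le2$ that it has no weak one.

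\begin{defn}[Periodic Monotonicity and its Preservation]
For $u\in\per$, we write $u\in\opt\PM$ if $\Scm{u-c}\le2$ $(\Scp{u-c}\le2)$ for every $c\in\R$. We write $\Conv{g}\in\opt\PMP$ if $g*u\in\opt\PM$ for every non-constant $u\in\PM$.
\end{defn}
The following standard facts are proved in Appendix~\ref{app:pm}. The first is also stated in \cite[Lemma~5]{G}.
\begin{lem}\label{lem:pm}
The following hold:
\begin{enumerate}
\item $u\in\opt\PM$ if and only if $\Scm{\Delta u}\le2$ $(\Scp{\Delta u}\le2)$.
\item $\SPM$ is open in $\per$ and dense in $\PM$.
\end{enumerate}
\end{lem}
By the first item, every $u\in\PM$ can be shifted in time so that
\begin{equation}\label{eq:peak}
u(0)\le\dots\le u(m)\ge\dots\ge u(T)\quad\text{for some }m\in(1:T-1).
\end{equation}

\subsection{Convex Contours}
\begin{defn}[Convex Contour]
For $\gamma=(\gamma_1,\gamma_2)\in\per^2$, we write $\gamma\in\opt\CC$ if $x=\alpha_1\gamma_1+\alpha_2\gamma_2+\alpha_3$ satisfies $\Scm{x}\le2$ $(\Scp{x}\le2)$ for every $\alpha\in\R^3\setminus\{0\}$. Such a contour has \emph{positive orientation} if all determinants
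\begin{equation}\label{eq:det}
D_\gamma(t_1,t_2,t_3):=\det\begin{bmatrix}
\gamma_1(t_1)&\gamma_2(t_1)&1\\
\gamma_1(t_2)&\gamma_2(t_2)&1\\
\gamma_1(t_3)&\gamma_2(t_3)&1
\end{bmatrix},\qquad t_1<t_2<t_3<t_1+T,
\end{equation}
are nonnegative (cf.\ \cite[Remark~1]{G}).
\end{defn}
The next lemma says that a convex contour has an orientation. It is a small case of the classical relation between sign changes and minors \cite{S,K} and is proved in Appendix~\ref{app:cc}. The sufficiency proof does not use it.
\begin{lem}\label{lem:cc}
If $\gamma\in\CC$, then the determinants \eqref{eq:det} are all nonnegative or all nonpositive. If $\gamma\in\SCC$, then none of them is zero.
\end{lem}

\section{Moving Averages}\label{sec:avg}
In this section, we bound the number of times that two moving averages of a periodically monotone signal can cross. A sequence has \emph{pattern} $(-,+)$ on an interval if no positive entry precedes a negative one there. It has pattern $(+,-)$ if its negative has pattern $(-,+)$.

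\subsection{One Window}
\begin{defn}[Log-Concave Weight]
A sequence $p:\Z\to\R_{\ge0}$ is a \emph{log-concave weight} if its support is a finite interval, $\sum_sp(s)=1$, and $p(s)^2\ge p(s-1)p(s+1)$ for all $s$.
\end{defn}
Averaging with such a weight does not reverse the direction of a single sign change. This is the classical fact behind strong unimodality \cite{I,KG,K}. We need it for one time step only, and prove it in Appendix~\ref{app:lc}.
\begin{lem}\label{lem:lc}
Let $p$ be a log-concave weight with support in $(k:l-1)$, and let $x$ have pattern $(-,+)$ on $(k:l)$. If $\sum_sp(s)x(s)>0$, then $\sum_sp(s)x(s+1)\ge0$.
\end{lem}
We also need that an unweighted moving sum preserves periodic monotonicity. In \cite[Lemma~2]{TGC}, this is obtained as a consequence of Grussler's theorem. Appendix~\ref{app:box} checks it directly from \eqref{eq:peak}.
\begin{lem}\label{lem:box}
Let $u\in\PM$, $a\in(1:T-1)$ and $d_a(t):=u(t+a)-u(t)$. Then $\Scm{d_a}\le2$.
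\end{lem}

\subsection{Two Complementary Windows}
The following proposition is the core of the proof.
\begin{prop}\label{prop:cross}
Let $a\in(1:T-1)$, and let $p$ and $q$ be log-concave weights with supports in $(0:a-1)$ and $(a:T-1)$, respectively. For $u\in\PM$, put
\[
P(t):=\sum_sp(s)u(t+s),\qquad Q(t):=\sum_sq(s)u(t+s).
\]
Then $\Scm{P-Q}\le2$.
\end{prop}
\begin{proof}
We may assume that $P-Q$, $\Delta P$, $\Delta Q$ and $d_a$ have no zeros. Indeed, $p$ and $q$ are distinct and non-constant on $(0:T-1)$, so each value of these four sequences is a non-zero linear functional of $u$. By Lemma~\ref{lem:pm}~ii), the inputs that avoid the resulting finitely many hyperplanes are dense in $\PM$, and an alternation of $P-Q$ would survive a small change of $u$.

We claim that
\begin{equation}\label{eq:claim}
P(t)<Q(t)\ \text{ and }\ P(t+1)>Q(t+1)\quad\Longrightarrow\quad d_a(t)>0.
\end{equation}
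Under the hypothesis, the linear interpolants of $P$ and $Q$ meet at a time strictly between $t$ and $t+1$. Their common value $c$ lies strictly between $P(t)$ and $P(t+1)$, and strictly between $Q(t)$ and $Q(t+1)$. Let $x(s):=u(t+s)-c$. The numbers $P(t)-c$ and $P(t+1)-c$ are averages of values of $x$ on $(0:a)$, so $x$ takes both signs on $(0:a)$. In the same way, $Q$ shows that $x$ takes both signs on $(a:T)$. Since $u\in\PM$, there are at most two sign changes of $x$ along $(0:T)$. Hence there is exactly one in each of the two windows, and they have opposite directions.

Suppose that $x$ has pattern $(+,-)$ on $(0:a)$ and $(-,+)$ on $(a:T)$. Lemma~\ref{lem:lc} for $p$ and $-x$ excludes $P(t)<c<P(t+1)$, and for $q$ and $x$ it excludes $Q(t)>c>Q(t+1)$. This leaves $P(t)>c>Q(t)$, contrary to the hypothesis. So the sign change on $(0:a)$ goes from $-$ to $+$, which gives $x(0)\le0\le x(a)$. As $d_a(t)=x(a)-x(0)$ is non-zero, \eqref{eq:claim} follows.

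By \eqref{eq:claim} for $u$ and for $-u$, the sequence $d_a$ is positive at each upward sign change of $P-Q$ and negative at each downward one. Four successive sign changes of $P-Q$ within a period would make $d_a$ alternate, which Lemma~\ref{lem:box} forbids.
\end{proof}

\section{Periodic Monotonicity Preserving Kernels}\label{sec:main}
We can now state the characterization.
\begin{thm}[Grussler {\cite[Theorem~3]{G}}]\label{thm:main}
Let $T\ge4$ and $g\in\per$. The following three conditions are equivalent, both in the non-strict and in the strict reading:
\begin{enumerate}
\item $\Conv{g}\in\opt\PMP$.
\item $(\Delta g,g)$ belongs to $\opt\CC$ and has positive orientation.
\item $\Delta g\in\opt\PM$ and $(\Delta g(t))^2\ge(>)\ \Delta g(t-1)\Delta g(t+1)$ for all $t$.
\end{enumerate}
\end{thm}
The proof is completed in Appendix~\ref{app:main}. For a non-constant kernel, condition iii) makes $h$ in \eqref{eq:incr}, up to a shift, a multiple of $p-q$ with $p$ and $q$ as in Proposition~\ref{prop:cross}. This gives non-strict sufficiency at once. Strict sufficiency follows by applying that result to the kernel $g(t)-\eps(g(t-1)+g(t+1))$. A constant kernel satisfies all three non-strict conditions and none of the strict ones.

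\section{Examples}\label{sec:ex}
\subsection{First Order Lag}
For $0<\rho<1$, the periodic kernel of $z/(z-\rho)$ is a multiple of $g(t)=\rho^t$, $t\in(0:T-1)$. Here
\[
\Delta(g*u)(t-1)=(1-\rho^{T-1})u(t)-(1-\rho)\sum_{s=1}^{T-1}\rho^{T-1-s}u(t+s).
\]
Proposition~\ref{prop:cross} applies with $a=1$, a unit pulse $p$ and a geometric weight $q$, so $\Conv{g}\in\PMP$. The inequality in Theorem~\ref{thm:main}~iii) is an equality at $t=1$, so $\Conv{g}\notin\SPMP$.

\subsection{A Contour that Reverses Direction}
One reason to avoid the local convexity test of \cite[Theorem~1~v)]{G} is that its non-strict form needs an extra hypothesis when the curve doubles back. Let $T=5$, and let $\gamma_1$ and $\gamma_2$ have the periods $(0,1,1,1,2)$ and $(0,0,1,0,0)$. Both are periodically monotone, consecutive points of $\gamma$ are distinct, and $D_\gamma(t,t+1,t+2)$ takes the values $1,0,1,0,0$. Yet $\gamma_1-\gamma_2-\frac12$ alternates at $0,1,2,3$, so $\gamma$ is not a convex contour. Theorem~\ref{thm:main} is unaffected, as our proof does not use this test.

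\section{Conclusion}\label{sec:conc}
The sufficiency part of Grussler's characterization rests on two elementary facts: a log-concave average does not reverse a single sign change, and $u(t+a)-u(t)$ changes sign at most twice per period when $u$ is periodically monotone. They are joined by looking at the level where two moving averages cross. The strict case requires only one further perturbation of the kernel and a check that the output is not constant.

\appendix
\section{Proof to Lemma~\ref{lem:pm}}\label{app:pm}
i) Extend quadruples of times by $t_{i+4}=t_i+T$ and $s_{i+4}=s_i+T$. Replacing $u$ by $-u$ if needed, we may fix the sign of an alternation. If $(-1)^i(u(t_i)-c)>0$ for all $i$, then $(-1)^i(u(t_i)-u(t_{i-1}))>0$. So $(-1)^i\Delta u(s_i)>0$ for some $s_i\in(t_{i-1}:t_i-1)$, and $\Delta u$ alternates.

Conversely, let $(-1)^i\Delta u(s_i)>0$ for all $i$, and let $t_i$ maximize $(-1)^iu$ on $(s_i+1:s_{i+1})$. Then
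\[
(-1)^iu(t_i)\ge(-1)^iu(s_i+1)>(-1)^iu(s_i)\ge(-1)^iu(t_{i-1}).
\]
Hence $\max\{u(t_1),u(t_3)\}<\min\{u(t_2),u(t_4)\}$, and $u-c$ alternates for $c$ midway between these two numbers. The same argument with weak inequalities treats weak alternations.

ii) Weak alternation of $\Delta u$ at a given quadruple is a closed condition, and there are finitely many quadruples modulo $T$. So $\SPM$ is open. For $u$ as in \eqref{eq:peak}, choose $v\in\per$ strictly increasing on $(0:m)$ and strictly decreasing on $(m:T)$. By i), $u+\eps v\in\SPM$ for all $\eps>0$. \qed

\section{Proof to Lemma~\ref{lem:cc}}\label{app:cc}
Let $r(t):=(\gamma_1(t),\gamma_2(t),1)$. A cyclic permutation of three rows preserves the determinant, so it suffices to consider triples in $(0:T-1)$. The triples with non-zero determinant index bases of $\R^3$, and by the exchange lemma one can pass between any two such bases by replacing one row at a time. If both signs occur in \eqref{eq:det}, they therefore occur among the $3$-minors of a matrix $M$ with four rows $r(t_1),\dots,r(t_4)$, where $0\le t_1<\dots<t_4<T$.

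Let $D_i$ be the minor of $M$ without row $i$. Choose $c_1,\dots,c_4>0$ with $\sum_ic_iD_i=0$, and put $z_i:=(-1)^ic_i$. Then $\det[M\ z]=\sum_ic_iD_i=0$. As $M$ has rank three, $z=M\alpha$ for some $\alpha\ne0$. So $t\mapsto r(t)\alpha$ alternates and $\gamma\notin\CC$.

If a determinant \eqref{eq:det} is zero, then $r(t)\alpha$ vanishes at three times in a period for some $\alpha\ne0$. Together with any fourth time, these give a weak alternation, so $\gamma\notin\SCC$. \qed

\section{Proof to Lemma~\ref{lem:lc}}\label{app:lc}
Let $m$ be the first point in the support of $p$ with $x(m)>0$, and let $\lambda:=p(m-1)/p(m)\ge0$. On the support, $p(s-1)/p(s)$ is nondecreasing, while $x(s)\le0$ for $s<m$ and $x(s)\ge0$ for $s\ge m$. Hence
\[
\bigl(p(s-1)-\lambda p(s)\bigr)x(s)\ge0
\]
there. Off the support, the first factor vanishes except at the point just to the right of the support, where both factors are nonnegative. Summation gives $\sum_sp(s)x(s+1)\ge\lambda\sum_sp(s)x(s)\ge0$. \qed

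\section{Proof to Lemma~\ref{lem:box}}\label{app:box}
Assume \eqref{eq:peak}. Within $(0:T-a)$, the sequence $d_a$ is nonnegative for $t\le m-a$, nonincreasing for $m-a\le t\le m$, and nonpositive for $t\ge m$. So it has pattern $(+,-)$ on $(0:T-a)$. The same fact for $T-a$, combined with $d_a(t)=-d_{T-a}(t+a-T)$, gives the pattern $(-,+)$ on $(T-a:T)$. The non-zero entries in $(0:T-1)$ thus form three possibly empty blocks with signs $+,-,+$, and $\Scm{d_a}\le2$. \qed

\section{Proof to Theorem~\ref{thm:main}}\label{app:main}
Let $\gamma:=(\Delta g,g)$. As in \cite{G}, subtracting consecutive rows in \eqref{eq:det} gives
\begin{equation}\label{eq:consec}
D_\gamma(t-1,t,t+1)=(\Delta g(t))^2-\Delta g(t-1)\Delta g(t+1).
\end{equation}

\paragraph{i) $\Rightarrow$ ii).}
For $(\alpha_1,\alpha_2)\ne0$, define $u\in\per$ by $u(-1)=\alpha_1$, $u(0)=\alpha_2-\alpha_1$ and $u=0$ on $(1:T-2)$. This input is non-constant. It lies in $\PM$ because $\Delta u$ has at most three non-zero entries per period. Hence $\alpha_1\Delta g+\alpha_2g=g*u\in\opt\PM$. Since a non-zero constant has no sign change, $\gamma\in\opt\CC$.

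If $g$ is constant, all determinants \eqref{eq:det} vanish. Otherwise, \eqref{eq:consec} sums over a period to
\[
\frac12\sum_{t=0}^{T-1}\bigl(\Delta g(t+1)-\Delta g(t-1)\bigr)^2>0,
\]
because a non-zero $\Delta g$ of period two and mean zero would alternate at $0,1,2,3$, whereas $g\in\PM$. So one determinant is positive, and Lemma~\ref{lem:cc} gives positive orientation.

\paragraph{ii) $\Rightarrow$ iii).}
The choice $\alpha=(1,0,-c)$ gives $\Delta g\in\opt\PM$. The inequalities follow from \eqref{eq:consec}, and in the strict case they are strict by Lemma~\ref{lem:cc}.

\paragraph{iii) $\Rightarrow$ i), non-strict case.}
A constant kernel has constant outputs, so let $g$ be non-constant. The sequence $h$ in \eqref{eq:incr} then sums to zero and takes both signs. As the time reversal of $\Delta g$, it lies in $\PM$ and satisfies $h(s)^2\ge h(s-1)h(s+1)$. From $\Scm{h-\eps}\le2$ and $\Scm{h+\eps}\le2$ for small $\eps>0$, we see that $\{h>0\}$ and $\{h<0\}$ are arcs.

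Shifting $g$ only shifts the outputs, so we may take the first arc to be $(0:a-1)$. The second is then an interval in $(a:T-1)$. The positive and negative parts of $h$ on $(0:T-1)$ have the same sum $\kappa>0$. Divided by $\kappa$ and extended by zero, they are log-concave weights $p$ and $q$ as in Proposition~\ref{prop:cross}. For $u\in\PM$, \eqref{eq:incr} reads
\[
\Delta(g*u)=\kappa(P-Q),
\]
so $g*u\in\PM$ by Proposition~\ref{prop:cross} and Lemma~\ref{lem:pm}~i).

\paragraph{iii) $\Rightarrow$ i), strict case.}
Let $u\in\PM$ be non-constant and $w:=\Delta(g*u)$. We must show that $\Scp{w}\le2$.

We first check that $w\not\equiv0$, using the simplest case of the Sturm--Hurwitz argument \cite{H}. Put $\widehat x:=\sum_{t=0}^{T-1}x(t)e^{2\pi\mathrm{i}t/T}$. For non-constant $v\in\PM$, regard the positive and negative parts of $\Delta v$ as masses on the $T$-th roots of unity. They have equal total mass and lie on disjoint arcs, which a line separates strictly. Their barycenters therefore differ, that is, $\widehat{\Delta v}\ne0$. This applies to $u$. It also applies to $g$, which is non-constant by the strict inequalities and lies in $\PM$ because $\{\Delta g>0\}$ is an arc. From $\Delta w=\Delta g*\Delta u$ we get $\widehat{\Delta w}=\widehat{\Delta g}\,\widehat{\Delta u}\ne0$. So $w\not\equiv0$, and $w$ takes both signs.

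By Lemma~\ref{lem:pm}~ii), the strict condition iii) is open in $g$. For small $\eps>0$, the non-strict case thus applies to the kernel $g(t)-\eps(g(t-1)+g(t+1))$, and shows that
\[
w_\eps(t):=w(t)-\eps\bigl(w(t-1)+w(t+1)\bigr)
\]
has no alternation. Take $\eps$ so small that $w_\eps$ has the sign of $w$ wherever $w\ne0$. Let $(k+1:l-1)$ be a maximal non-empty run of zeros of $w$. Then $l<k+T$, and after replacing $u$ by $-u$ if needed, $w(k)>0$.
\begin{itemize}
\item If $w(l)>0$, then $w_\eps(k+1)<0$, and $w(t)<0$ for some $t\in(l+1:k+T-1)$. So $w_\eps$ alternates at $k,k+1,l,t$.
\item If $w(l)<0$ and $l>k+2$, then $w_\eps(k+1)<0<w_\eps(l-1)$. So $w_\eps$ alternates at $k,k+1,l-1,l$.
\end{itemize}
Both cases are impossible. Every zero of $w$ therefore lies between two non-zero neighbors of opposite signs, and giving it a sign creates no additional sign change. Hence $\Scp{w}=\Scm{w}\le2$, where the last inequality is the non-strict case. By Lemma~\ref{lem:pm}~i), $g*u\in\SPM$. \qed

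\end{document}
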